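# A Chebyshev bound for the positive and negative curvature directions of conjugate gradients on indefinite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some truncated Newton methods, among them the primal-dual algorithm of Di Pillo, Liuzzi and Lucidi, run the conjugate gradient method on an indefinite matrix and sort the conjugate directions by the sign of their curvature. The two resulting directions stand in for the Newton step on the positive eigenspace and the reversed Newton step on the negative eigenspace. We ask how much decrease of the quadratic model is lost by this substitution. In exact arithmetic, and as long as no pivot vanishes, we prove that nothing is lost if the iteration is completed. Under truncation, the relative loss of each direction obeys the Chebyshev bound of the positive definite theory. In particular, for a nonsingular matrix with condition number $\kappa$, after $O(\sqrt\kappa\log(4/\xi))$ iterations the sum of the two directions has at least $1-\xi$ times the first order decrease of the saddle-free Newton step. These results compare model values; the directions themselves need not be close. The proof rests on a sign property: the projections of the conjugate directions on either eigenspace have nonnegative inner products. For the exact augmented Lagrangian we deduce model decrease estimates whose constants are independent of the penalty parameter on bounded sets, once the number of inner iterations exceeds three times the number of constraints estimated to be active.

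**AMS subject classification.** 90C30, 65F10.

**Keywords:** nonlinear programming, truncated Newton method, conjugate gradient method, negative curvature direction, augmented Lagrangian function.

## 1 Introduction

Our starting point is the nonlinear program

$$\min f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ of class $C^3$. Algorithm SOLA of Di Pillo, Liuzzi and Lucidi [7] solves Problem (1) by minimizing an exact augmented Lagrangian $L_a$. Each iteration uses a model

$$q(d)=-b'd+\tfrac12 d'Qd,\qquad b=-\nabla L_a, \tag{2}$$

where $Q$ is symmetric and possibly indefinite. The conjugate gradient (CG) method, applied to $Qd=b$, produces directions $p^0,\dots,p^{k-1}$. Let $I_P$ and $I_S$ be the sets of indices for which the *pivot* $(p^i)'Qp^i$ is positive and negative, respectively. The algorithm forms

$$d_P=\sum_{i\in I_P}\frac{b'p^i}{(p^i)'Qp^i}\,p^i,\qquad d_S=\sum_{i\in I_S}\frac{b'p^i}{|(p^i)'Qp^i|}\,p^i, \tag{3}$$

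and uses $q$ to choose between $d_P$ and a modification of $d_S$.

If the eigenvectors of $Q$ were available, the natural choice would be the *spectral directions*

$$e_P=\Pi_+|Q|^\dagger b,\qquad e_S=\Pi_-|Q|^\dagger b, \tag{4}$$

where $\Pi_+$ and $\Pi_-$ project on the positive and negative eigenspaces. These are given by (3) with an orthogonal basis of eigenvectors in place of the $p^i$. Their sum is the modified Newton step of Greenstadt [13], now often called the saddle-free Newton step [5]. This suggests a question: *how much model decrease is lost by using (3) instead of (4)?*

The first truncated Newton methods stopped CG on meeting negative curvature [6]. Continuing the iteration, with the signs of the negative terms reversed, was proposed in [14], and the two sums (3) were used separately in [10]. The estimates in [7, 10, 14] are of steepest descent type. In particular, Proposition 3.3 of [7] guarantees a decrease of order $\|b\|^2/\|Q\|$, which can be smaller than $b'|Q|^{-1}b$ by the condition number of $Q$. Gradient related and negative curvature directions have since been obtained from factorizations with $2\times2$ pivots [3, 11].

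Finer estimates are known in other settings. For positive definite $Q$ there are the classical Chebyshev bound [12] and a posteriori bounds such as that of [19]. The analyses of CG in [9, 20] and the monotonicity results for MINRES in [17] allow indefinite matrices, but follow the iteration only until nonpositive curvature is detected. In [4], Chebyshev rates are proved for the minimizer of a trust region or cubic model over a Krylov subspace, in terms of a shifted positive definite matrix. In [21], a regularized saddle-free step is approximated by the Lanczos method. We know of no earlier comparison between (3) and (4).

To state the answer, let $T_\nu$ be the Chebyshev polynomial of degree $\nu$ and put, for $t>0$,

$$\varphi_\nu(t)=1-\frac1{T_\nu(1+2t)^2}\ \ge\ 1-4\exp\Big(-4\nu\sqrt{\tfrac{t}{1+t}}\Big). \tag{5}$$

Let $Q$ be indefinite, let $\sigma_+$ and $-\sigma_-$ be its positive and negative eigenvalues closest to zero, and let $W$ be the width of its spectrum. We prove that, in exact arithmetic and after any number of iterations with nonzero pivots,

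$$q(d_P)\le\varphi_{|I_P|}(\sigma_+/W)\,q(e_P),\qquad q(d_S)\le\varphi_{|I_S|}(\sigma_-/W)\,q(e_S). \tag{6}$$

If CG reaches a zero residual, both factors can be replaced by one. The inexpensive directions are then at least as good, for the model, as the spectral ones.

A similar bound compares $b'(d_P+d_S)$ with $b'|Q|^{-1}b$. Its rate depends on the square root of the condition number, whereas the standard bounds for solving an indefinite system depend on the condition number itself [12]. There is no conflict, since we compare values and do not claim that (3) approximates (4).

The remaining sections are arranged as follows. Section 2 recalls the matrix $Q$ and the CG identities that we need. Section 3 proves a sign property of the conjugate directions and settles the case of a completed iteration. Section 4 proves the Chebyshev bound and discusses its sharpness. Section 5 deals with steps of prescribed length and with small pivots. Section 6 applies the results to the direction selected by SOLA.

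Our notation is as follows. A prime denotes transposition, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The extreme eigenvalues of $Q$ are $\lambda_m(Q)$ and $\lambda_M(Q)$, so that $W=\lambda_M(Q)-\lambda_m(Q)$. We write $|Q|=(Q^2)^{1/2}$, use $\dagger$ for the pseudoinverse, and let $\Pi_0$ be the orthogonal projector on the null space of $Q$. The cardinality of a set $J$ is $|J|$, and empty sums are zero.

## 2 The augmented Lagrangian model and the conjugate directions

Let $L(x,\lambda)=f(x)+\lambda'g(x)$ and $G=\operatorname{diag}(g_j)$. The merit function used in [7], introduced in [8], is

$$L_a=f+\lambda'\max\{g,-\epsilon p\lambda\}+\frac{\|\max\{g,-\epsilon p\lambda\}\|^2}{2\epsilon p}+\|\nabla g'\nabla_xL+G^2\lambda\|^2 .$$

Here $\epsilon>0$ is the penalty parameter and $p=(\alpha-\sum_j\max\{g_j,0\}^\varsigma)/(1+\|\lambda\|^2)$, with $\alpha>0$ and $\varsigma\ge3$. The function is considered where $p>0$.

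Given an estimate $A$ of the active set, with complement $N$, the matrix of [7] can be written as

$$Q=Q_0+\frac1{\epsilon p}\,C_AC_A',\qquad C_A=\begin{pmatrix}\nabla g_A\\0\end{pmatrix}, \tag{7}$$

where

$$Q_0=\begin{pmatrix}\nabla_x^2L&[\nabla g_A\ \ 0]\\ [\nabla g_A\ \ 0]'&-\epsilon p\operatorname{diag}(0,I_N)\end{pmatrix}+2BB',\qquad B=\begin{pmatrix}\nabla_x^2L\,\nabla g\\ \nabla g'\nabla g+\operatorname{diag}(0,G_N^2)\end{pmatrix}.$$

This structure is needed only in Section 6. Until then, $Q$ is any real symmetric matrix and $b$ is any nonzero vector.

The CG method starts from $r^0=p^0=b$ and computes

$$r^{i+1}=r^i-\frac{\|r^i\|^2}{(p^i)'Qp^i}\,Qp^i,\qquad p^{i+1}=r^{i+1}+\frac{\|r^{i+1}\|^2}{\|r^i\|^2}\,p^i .$$

The following assumption is in force throughout.

**Assumption 1** *The method has performed $k\ge0$ iterations in exact arithmetic, and $(p^i)'Qp^i\ne0$ for $i<k$.*

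No particular stopping rule is required. The usual scheme stops when the residual is small, or at the first direction with $|(p^k)'Qp^k|<\rho\|p^k\|^2$ for a given $\rho>0$. Its pivots of index $i<k$ are therefore nonzero.

The residuals $r^0,\dots,r^k$ are mutually orthogonal and the directions $p^0,\dots,p^k$ are mutually conjugate [15]; these facts use only that the pivots are nonzero. For the indices $i\le k$ with $r^i\ne0$, define

$$\ell_i=\frac1{\|r^i\|^2},\qquad \chi_i=\sum_{j\le i}\ell_j,\qquad u^i=\ell_ip^i=\sum_{j\le i}\ell_jr^j .$$

For $i<k$, define $\omega_i=\|r^i\|^4/(p^i)'Qp^i$. Then

$$b'u^i=1,\qquad (u^i)'u^j=\chi_{\min\{i,j\}},\qquad \omega_iQu^i=r^i-r^{i+1},\qquad (u^i)'Qu^i=\frac1{\omega_i}. \tag{8}$$

If $r^k\ne0$, let $v^i=r^i/\|r^i\|$ and $v^{-1}=0$. From (8) we obtain, for $i<k$,

$$Qv^i\in\operatorname{span}\{v^{i-1},v^i,v^{i+1}\},\qquad \beta_i:=|(v^{i+1})'Qv^i|=\frac1{|\omega_i|\sqrt{\ell_i\ell_{i+1}}}. \tag{9}$$

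We also use the MINRES residuals $s^j=u^j/\chi_j$, with $s^k=0$ if $r^k=0$. Let $\mathcal S$ be the convex hull of $s^0=b,s^1,\dots,s^k$, and let $\mathcal C$ be the convex cone generated by $p^0,\dots,p^k$. Thus $\mathcal C$ consists of the nonnegative multiples of the elements of $\mathcal S$.

Every $s\in\mathcal S$ satisfies

$$b-s=\sum_{i<k}\omega_i\big(1-(u^i)'s\big)Qu^i,\qquad 0\le (u^i)'s\le1. \tag{10}$$

Indeed, (8) gives $b-r^l=\sum_{i<l}\omega_iQu^i$, which covers the case $s=s^k=0$. Averaging over $l\le j$ with weights $\ell_l/\chi_j$ gives (10) for $s=s^j\ne0$. The general case follows by convex combination.

Finally, we treat three cases together. The pair $(J,\Pi)$ always denotes one of

$$(I_P,\Pi_+),\qquad (I_S,\Pi_-),\qquad (I_P\cup I_S,\,I). \tag{11}$$

Given a regularization parameter $\tau\ge0$, we put

$$d_J=\sum_{i\in J}|\omega_i|u^i,\qquad a_J=b'd_J=\sum_{i\in J}|\omega_i|,\qquad R=\Pi(|Q|+\tau I)^\dagger .$$

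In the three cases $d_J$ equals $d_P$, $d_S$ and $d_P+d_S$. For $\tau=0$, the vector $Rb$ equals $e_P$, $e_S$ and $e_P+e_S$. By (4), (8) and conjugacy,

$$q(d_P)=-\tfrac12b'd_P,\quad q(e_P)=-\tfrac12b'e_P,\quad q(d_S)=-\tfrac32b'd_S,\quad q(e_S)=-\tfrac32b'e_S. \tag{12}$$

Our task is therefore to bound $a_J$ from below in terms of $b'Rb$.

## 3 A sign property of the conjugate directions

Hestenes and Stiefel [15] showed that the CG directions form acute angles with each other. The next proposition shows that each of the two eigenspaces contributes a nonnegative amount to their inner products.

The idea of the proof comes from probability. The numbers $\ell_i$ and $\omega_i$ can be viewed as the lengths and signed masses of a Krein string. Related positivity arguments appear in the Wiener–Hopf factorization of Markov chains [1] and in the study of signed additive functionals of Brownian motion [16]. We give a direct proof.

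**Proposition 3.1** *For all $u,w\in\mathcal C$ and all $t>0$,*

$$u'\Pi_+|Q|e^{-t|Q|}w\ge0,\qquad u'\Pi_-|Q|e^{-t|Q|}w\ge0. \tag{13}$$

*Moreover, $u'\Pi_+w$, $u'\Pi_-w$ and $u'\Pi_0w$ are nonnegative.*

**Proof.** We prove (13) first in a special case and then by continuity.

(i) Suppose that $Q$ is nonsingular and $r^k=0$. Let $U=[u^0\cdots u^{k-1}]$, $\Omega=\operatorname{diag}(\omega_i)$ and $Y=QU\Omega$. By (8) and conjugacy, the columns of $Y$ are $r^i-r^{i+1}$ and $Y'U=I$. Hence $UY'$ is the identity on the range of $U$, which contains the columns of $Y$. Setting $\Gamma=Y'Y$, we get $Y=U\Gamma$.

For purely imaginary $z$ it follows that $(I-zQ^{-1})Y=U(\Gamma-z\Omega)$. Multiplying by $U'(I-zQ^{-1})^{-1}$ gives

$$U'(I-zQ^{-1})^{-1}U=(\Gamma-z\Omega)^{-1}. \tag{14}$$

Since the residuals are orthogonal, $\Gamma=\Gamma_0-E$, where $\Gamma_0$ is a positive diagonal matrix and $E$ has nonnegative entries. Since $\Gamma$ is positive definite, all eigenvalues of $\Gamma_0^{-1/2}E\Gamma_0^{-1/2}$ are less than one. By the Perron–Frobenius theorem, so is its spectral radius. Therefore

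$$(\Gamma-z\Omega)^{-1}=\sum_{l\ge0}\big[(\Gamma_0-z\Omega)^{-1}E\big]^l(\Gamma_0-z\Omega)^{-1}, \tag{15}$$

the series being dominated entrywise by the convergent series for $z=0$.

For real $c\ne0$, define $\psi_c(t)=|c|e^{-ct}$ if $ct>0$ and $\psi_c(t)=0$ otherwise. Then

$$\frac1{1-z/c}=\int_{-\infty}^{\infty}e^{zt}\psi_c(t)\,dt. \tag{16}$$

Thus every diagonal entry of $(\Gamma_0-z\Omega)^{-1}$ is the Fourier transform of a nonnegative integrable function. This property is preserved by products, which correspond to convolutions. It is also preserved by sums with nonnegative coefficients that converge at $z=0$. Hence every entry of (15) has it.

On the other hand, apply (16) to the eigenvalues of $Q$. The $(i,j)$ entry of the left side of (14) is the Fourier transform of the function equal to

$$(u^i)'\Pi_+|Q|e^{-t|Q|}u^j\quad\text{for }t>0,\qquad (u^i)'\Pi_-|Q|e^{t|Q|}u^j\quad\text{for }t<0 .$$

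By uniqueness of the Fourier transform, this function is nonnegative almost everywhere. Being continuous on each open half-line, it is nonnegative there. Bilinearity gives (13).

(ii) In the general case, apply CG to $Q+\delta I$ and $b$. The Krylov subspaces do not depend on $\delta$. A nonzero direction can have a zero pivot only if the compression of $Q+\delta I$ to one of these subspaces is singular. Hence, for all but finitely many $\delta$, the matrix $Q+\delta I$ is nonsingular and CG can be continued until the residual vanishes, so that (i) applies.

By Assumption 1, the vectors $p^0,\dots,p^k$ are continuous in $\delta$ at $\delta=0$. The matrices in (13) are also continuous, being obtained by applying the continuous functions $y\mapsto\max\{\pm y,0\}e^{-t|y|}$ to $Q+\delta I$. Letting $\delta\to0$ proves (13).

Integrating (13) over $t>0$ gives $u'\Pi_\pm w\ge0$. Finally, $\Pi_0r^j=\Pi_0b$ for all $j$. Thus $\Pi_0u$ and $\Pi_0w$ are nonnegative multiples of $\Pi_0b$, and $u'\Pi_0w\ge0$. $\triangleleft$

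We use this result in the following form.

**Proposition 3.2** *For all $w\in\mathcal C$ and $i<k$,*

$$\omega_i(u^i)'QRw\le\begin{cases}|\omega_i|\,(u^i)'w,& i\in J,\\ 0,& i\notin J.\end{cases} \tag{17}$$

*Moreover, $\tau\,u'Rw\le u'w$ for all $u,w\in\mathcal C$.*

**Proof.** For $u,w\in\mathcal C$, let

$$\phi_\pm=u'\Pi_\pm|Q|(|Q|+\tau I)^\dagger w=\int_0^\infty e^{-\tau t}\,u'\Pi_\pm|Q|e^{-t|Q|}w\,dt .$$

Proposition 3.1 gives $0\le\phi_\pm\le u'\Pi_\pm w\le u'w$. In the three cases (11), the number $u'QRw$ equals $\phi_+$, $-\phi_-$ and $\phi_+-\phi_-$. Taking $u=u^i$ and considering the sign of $\omega_i$ yields (17).

For $\tau>0$ we have $\tau R=\Pi-|Q|R$. Since $u'\Pi w\le u'w$ and $u'|Q|Rw\ge0$, the last assertion follows. For $\tau=0$ it is immediate. $\triangleleft$

We can now answer the question for a completed iteration.

**Proposition 3.3** *For every $s\in\mathcal S$,*

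$$b'Rb\le\sum_{i\in J}|\omega_i|\Big(1-\big((u^i)'s\big)^2\Big)+s'Rs. \tag{18}$$

*In particular,*

$$b'Rb\le a_J+\|R\|\,\|s^k\|^2. \tag{19}$$

*If $r^k=0$, then $a_J\ge b'Rb$, and hence $q(d_P)\le q(e_P)$ and $q(d_S)\le q(e_S)$.*

**Proof.** Let $y_i=(u^i)'s\in[0,1]$. We use (10), and then (17) with $w=b+s\in\mathcal C$:

$$b'Rb-s'Rs=(b-s)'R(b+s)=\sum_{i<k}(1-y_i)\,\omega_i(u^i)'QR(b+s)\le\sum_{i\in J}|\omega_i|(1-y_i)(1+y_i).$$

This is (18). The choice $s=s^k$ gives (19). The last statement follows from $s^k=0$ and, taking $\tau=0$, from (12). $\triangleleft$

When $r^k\neq0$, the quantity $\|s^k\|^2=\|r^k\|^4/\|p^k\|^2$ is available during the iteration. For positive definite $Q$, $J=I_P$ and $\tau=0$, inequality (19) is the error bound of Meurant and Tichý [19, Theorem 1], in non-strict form.

## 4 The Chebyshev bound

The classical proof of the Chebyshev bound uses the fact that CG minimizes $q$ over a Krylov subspace, which fails for indefinite $Q$. We use (18) instead. It implies that a certain tridiagonal form is positive semidefinite, and this forces the deficit $b'Rb-a_J$ to be small.

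We begin with a result on such forms. The addition rule in its proof is a version, for $2\times2$ matrices, of the submultiplicativity of Birkhoff's contraction coefficient [2].

**Proposition 4.1** *Let $\nu\ge1$, $D>0$, and $\mu_j>0$, $\eta_j\ge0$, $\zeta_j\ge0$ for $j=1,\dots,\nu$. Suppose that, for all $t\in\mathbb R^{\nu+1}$,*

$$F(t):=\sum_{j=1}^\nu\frac{(t_j-t_{j+1})^2}{\mu_j}+\frac{t_{\nu+1}^2}{D}\ \ge\ \sum_{j=1}^\nu(\eta_jt_j^2+\zeta_jt_{j+1}^2). \tag{20}$$

*Then*

$$1+\frac1D\sum_{j=1}^\nu\mu_j\ \ge\ \cosh^2\Big(\sum_{j=1}^\nu\operatorname{arccosh}\big(1+\mu_j\sqrt{\eta_j\zeta_j}\big)\Big).$$

**Proof.** By a *link* we mean a form $\xi y^2-2\gamma yz+\xi^*z^2$ with $\xi,\gamma,\xi^*>0$ and $\xi\xi^*\ge\gamma^2$. Its *angle* $\theta\ge0$ is defined by $\cosh\theta=\sqrt{\xi\xi^*}/\gamma$.

Add a link in $(y,w)$ to a link in $(w,z)$ and minimize over $w$. With subscripts 1 and 2 for the two links, the coefficients $\xi,\gamma,\xi^*$ of the result, multiplied by $\xi_1^*+\xi_2$, are

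$$\xi_1\xi_2+\gamma_1^2\sinh^2\theta_1,\qquad\gamma_1\gamma_2,\qquad\xi_1^*\xi_2^*+\gamma_2^2\sinh^2\theta_2 .$$

By the Cauchy–Schwarz inequality, the geometric mean of the first and third numbers is at least

$$\gamma_1\gamma_2(\cosh\theta_1\cosh\theta_2+\sinh\theta_1\sinh\theta_2)=\gamma_1\gamma_2\cosh(\theta_1+\theta_2).$$

The result is therefore a link with angle at least $\theta_1+\theta_2$.

The difference of the two sides of (20) is a positive semidefinite tridiagonal form with off-diagonal entries $-1/\mu_j$. Completing squares in the order $t_1,t_2,\dots$, we write it as

$$\sum_{j=1}^\nu\Big(c_jt_j-\frac{t_{j+1}}{\mu_jc_j}\Big)^2+c\,t_{\nu+1}^2,\qquad c_j>0,\quad c\ge0 .$$

No $c_j$ can vanish, because a zero diagonal entry of a positive semidefinite matrix forces its row to be zero.

Hence $F$ is a sum of links in $(t_j,t_{j+1})$, with

$$\xi_j=c_j^2+\eta_j,\qquad \gamma_j=1/\mu_j,\qquad \xi_j^*\ge(\mu_jc_j)^{-2}+\zeta_j .$$

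By the Cauchy–Schwarz inequality, their angles satisfy $\cosh\theta_j\ge1+\mu_j\sqrt{\eta_j\zeta_j}$. Minimizing $F$ over $t_2,\dots,t_\nu$ thus gives a link with angle $\theta\ge\sum_j\theta_j$.

This minimum equals $(t_1-t_{\nu+1})^2/\sum_j\mu_j+t_{\nu+1}^2/D$, whose angle satisfies $\cosh^2\theta=1+\sum_j\mu_j/D$. $\triangleleft$

The next proposition bounds the deficit in terms of the numbers $\beta_i$ of (9).

**Proposition 4.2** *Suppose that $r^k\ne0$ and $R\ne0$, and let $\sigma=1/\|R\|$. For $i\in J$, let $n_i=|J\cap\{i-1,i+1\}|$. Then*

$$a_J\ge(\tanh^2\Theta)\;b'Rb,\qquad\text{where}\quad\Theta=\sum_{i\in J}\operatorname{arccosh}\Big(1+\frac{2^{-n_i/2}\sigma}{\beta_i}\Big).$$

**Proof.** We may assume that $J\ne\emptyset$ and $D:=b'Rb-a_J>0$. Every $s\in\mathcal S$ satisfies $(u^k)'s=1$, so (18) gives

$$\sum_{i\in J}|\omega_i|\big((u^i)'s\big)^2+D\big((u^k)'s\big)^2\le\frac{\|s\|^2}{\sigma}. \tag{21}$$

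By homogeneity, (21) holds for every $s\in\mathcal C$.

Write $J=\{i_1<\dots<i_\nu\}$ and $\mu_j=|\omega_{i_j}|$ for $j\le\nu$. Set $i_{\nu+1}=k$ and $\mu_{\nu+1}=D$. Let $V$ be the matrix with columns $\sqrt{\mu_j}\,u^{i_j}$, $j=1,\dots,\nu+1$. The left side of (21) is $\|V's\|^2$.

The matrix $V'V$ has positive entries, so its largest eigenvalue $\|V\|^2$ has a nonnegative unit eigenvector $y$. Taking $s=Vy\in\mathcal C$ in (21) gives $\|V\|^4\le\|V\|^2/\sigma$, that is, $\sigma\|V\|^2\le1$.

Given $t\in\mathbb R^{\nu+1}$, put $t_{\nu+2}=0$ and $w_j=(t_j-t_{j+1})/\sqrt{\mu_j}$ for $j\le\nu+1$. Then $\|w\|^2=F(t)$, with $F$ as in (20). With $i_0=-1$ and $u^{-1}=0$, we have

$$Vw=\sum_{j=1}^{\nu+1}t_j\,(u^{i_j}-u^{i_{j-1}}).$$

The terms of this sum are orthogonal. Therefore

$$F(t)\ge\sigma\|Vw\|^2=\sigma\sum_{j=1}^{\nu+1}h_jt_j^2,\qquad h_j=\sum_{i_{j-1}<l\le i_j}\ell_l .$$

For $j\le\nu$ and $i=i_j$, define

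$$\eta_j=\begin{cases}\sigma\ell_i/2,&i-1\in J,\\ \sigma\ell_i,&i-1\notin J,\end{cases}\qquad \zeta_j=\begin{cases}\sigma\ell_{i+1}/2,&i+1\in J,\\ \sigma\ell_{i+1},&i+1\notin J.\end{cases}$$

Clearly $\eta_1\le\sigma h_1$ and $\zeta_\nu\le\sigma h_{\nu+1}$. We also have $\zeta_{j-1}+\eta_j\le\sigma h_j$ for $2\le j\le\nu$. Indeed, if $i_{j-1}$ and $i_j$ are consecutive, both numbers equal $\sigma h_j/2$. Otherwise they correspond to distinct terms of $h_j$.

Thus (20) holds. By (9), $\mu_j\sqrt{\eta_j\zeta_j}=2^{-n_i/2}\sigma/\beta_i$ for $i=i_j$. Proposition 4.1 now gives $b'Rb/D=1+a_J/D\ge\cosh^2\Theta$, which is the assertion. $\triangleleft$

We come to the main result.

**Proposition 4.3** *Let Assumption 1 hold, let $(J,\Pi)$ be one of the pairs (11), and let $\tau\ge0$. Suppose that $W>0$ and $R=\Pi(|Q|+\tau I)^\dagger\ne0$, and put $\sigma=1/\|R\|$. Then*

$$b'd_J\ \ge\ \varphi_{|J|}(\sigma/W)\;b'Rb. \tag{22}$$

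*In particular, the inequalities (6) hold for every indefinite $Q$.*

**Proof.** By Proposition 3.3 we may assume $r^k\ne0$, and we may clearly assume $J\ne\emptyset$.

Let $\{i,\dots,i+l-1\}$ be a maximal run of consecutive indices in $J$. By (9), every monic polynomial $\pi$ of degree $l$ satisfies

$$|(v^{i+l})'\pi(Q)v^i|=\beta_i\cdots\beta_{i+l-1}.$$

The monic Chebyshev polynomial of $[\lambda_m(Q),\lambda_M(Q)]$ has maximum modulus $2(W/4)^l$ on that interval. Hence $\beta_i\cdots\beta_{i+l-1}\le2(W/4)^l$.

The numbers $n_j$ in the run add up to $2(l-1)$. Consequently

$$\prod_{j=i}^{i+l-1}\frac{2^{-n_j/2}\sigma}{\beta_j}\ \ge\ \frac{2^{1-l}\sigma^l}{2(W/4)^l}=\Big(\frac{2\sigma}W\Big)^l .$$

Multiplying over all runs shows that the numbers $2^{-n_j/2}\sigma/\beta_j$, $j\in J$, have geometric mean at least $2\sigma/W$.

The function $y\mapsto\operatorname{arccosh}(1+e^y)$ is increasing and convex, since its derivative is $(1+2e^{-y})^{-1/2}$. By Jensen's inequality,

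$$\Theta\ge|J|\operatorname{arccosh}(1+2\sigma/W),\qquad\text{so that}\qquad\cosh\Theta\ge T_{|J|}(1+2\sigma/W).$$

Proposition 4.2 gives (22). Taking $\tau=0$ and using (12), we obtain (6). $\triangleleft$

Suppose that $Q$ is nonsingular, with condition number $\kappa$, and let $0<\xi<1$. For the third pair in (11) and $\tau=0$ we have $W/\sigma\le2\kappa$. By (5),

$$b'(d_P+d_S)\ge(1-\xi)\,b'|Q|^{-1}b\qquad\text{whenever}\quad k\ge\tfrac14\sqrt{1+2\kappa}\,\log(4/\xi).$$

For $\tau>0$ we have $\sigma\ge\tau$, so (22) is also informative for matrices with eigenvalues arbitrarily close to zero.

For positive definite $Q$, $J=I_P$ and $\tau=0$, inequality (22) is exactly the classical bound on the energy norm of the CG error. That bound is attained, for each $k$, by suitable data [12, Section 3.1]. Hence the function $\varphi_\nu$ cannot be increased in Proposition 4.3. The following examples concern the indefinite case, with $\delta>0$ small.

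**Example 1** *The factor one in Proposition 3.3 is best possible.* Let $Q=\operatorname{diag}(1,-\delta)$, $b=(\sqrt3,\sqrt\delta)'$ and $k=2$. Then $b'e_P=3$ and $b'e_S=1$. Moreover, $\omega_0=(3+\delta)^2/(3-\delta^2)$ and $\omega_0+\omega_1=b'Q^{-1}b=2$. Thus $b'd_P\to3$ and $b'd_S\to1$ as $\delta\to0$.

**Example 2** *The width $W$ cannot be replaced by the width of the spectrum of $|Q|$.* Let $Q=\operatorname{diag}(1,\delta,-1)$, $b=(3,2,1)'$, $k=2$ and $\tau=0$. As $\delta\to0$, we have $\omega_0\to49/2$ and $\omega_1\to-361/18$, so $b'(d_P+d_S)\to401/9$. The right side of (22) tends to $32$. With $1-\delta$ in place of $W=2$, it would tend to $64>401/9$.

**Example 3** *The results fail for other conjugate bases, even if $p^0=b$.* Let $Q=\operatorname{diag}(1,\delta,-\delta)$ and $b=(1,1,1)'$. Take $p^0=b$, $p^1=Q^{-1}b-3b$, and a nonzero $p^2$ conjugate to both. The numbers $(b'p^i)^2/|(p^i)'Qp^i|$ are $9$, $8$ and $0$, whereas $b'|Q|^{-1}b=1+2/\delta$.

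## 5 Long steps and small pivots

The directions (3) can be much longer than the directions (4). For $Q=\operatorname{diag}(1,-1)$ and $b=(1,1-\delta)'$, the norm of $d_P$ tends to infinity as $\delta\to0$. One may therefore suspect that the preceding results are only an effect of long steps. We show that a comparison survives, up to a constant, when the length is prescribed.

For $0<\Delta\le\|d_J\|$, follow the polygonal path from the origin through the successive partial sums of $d_J$, and let $d_J^\Delta$ be its first point of norm $\Delta$. For positive definite $Q$ this is the step of Steihaug [22], and point (a) below is then the theorem of Yuan [23].

**Proposition 5.1** *Let $0<\Delta\le\|d_J\|$. For every $w$ with $\Pi w=w$ and $\|w\|\le\Delta$,*

$$b'd_J^\Delta\ge b'w-\tfrac12w'|Q|w. \tag{23}$$

*In particular:*

(a) *if $J=I_P$, then $q(d_J^\Delta)\le\frac12\min\{q(w):\ \Pi_+w=w,\ \|w\|\le\Delta\}$;*

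(b) *if $J=I_S$, then $q(d_J^\Delta)\le\frac13q(te_S)$ for every $t\in[0,1]$ with $\|te_S\|\le\Delta$.*

**Proof.** Write $d_J^\Delta=\sum_{i\le j}c_iu^i$, where $j\in J$ and $0<c_j\le|\omega_j|$. For $i<j$, we have $c_i=|\omega_i|$ if $i\in J$ and $c_i=0$ otherwise. Put

$$c=\sum_{i\le j}c_i=b'd_J^\Delta,\qquad y_i=\frac{\chi_i}{\chi_j},\qquad\tau=\frac1{c\chi_j},$$

and define $R$ with this value of $\tau$. Convexity of the squared norm gives $\Delta^2\le c\sum_ic_i\chi_i$, that is, $\tau\Delta^2\le\sum_ic_iy_i$.

By (10), Proposition 3.2 and the equality $y_j=1$,

$$b'Rb=(b-s^j)'Rb+(s^j)'Rb\le\sum_{i\le j}c_i(1-y_i)+\frac1{\tau\chi_j}=2c-\sum_{i\le j}c_iy_i .$$

Since $\Pi w=w$, we have $2b'w-w'(|Q|+\tau I)w\le b'Rb$. Hence

$$2b'w-w'|Q|w\le b'Rb+\tau\Delta^2\le2c,$$

which is (23).

For $J=I_P$ we have $q(d_J^\Delta)=-c+\frac12\sum_ic_i^2/\omega_i\le-c/2$, and the right side of (23) equals $-q(w)$. This proves (a).

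For $J=I_S$, inequality (23) with $w=te_S$ gives $q(d_J^\Delta)\le-c\le-(t-t^2/2)\,b'e_S$. Since $q(te_S)=-(t+t^2/2)\,b'e_S$ and $t\le1$, point (b) follows. $\triangleleft$

A second difficulty is that a small pivot may stop CG while the factor in (22) is still small. This can be remedied, without further products by $Q$, by keeping the direction that caused the stop.

**Proposition 5.2** *Suppose that $|(p^k)'Qp^k|<\rho\|p^k\|^2$. Add $s^k/\rho$ to $d_P$ if $(p^k)'Qp^k\ge0$, and to $d_S$ otherwise. The resulting pair $\tilde d_P,\tilde d_S$ satisfies*

$$\min\{q(\tilde d_P),q(\tilde d_S)\}\le-\tfrac13\,b'(|Q|+\rho I)^{-1}b .$$

**Proof.** The vector $s^k$ is a positive multiple of $p^k$, so it is conjugate to $d_P$ and $d_S$. It also satisfies $b's^k=\|s^k\|^2$. Hence $\tilde d_P'Q\tilde d_P\le b'\tilde d_P$ and $\tilde d_S'Q\tilde d_S\le0$. It follows that

$$2q(\tilde d_P)+q(\tilde d_S)\le-b'(d_P+d_S)-\|s^k\|^2/\rho .$$

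By (19), applied to the third pair in (11) with $\tau=\rho$, the right side is at most $-b'(|Q|+\rho I)^{-1}b$. $\triangleleft$

## 6 The direction selected by SOLA

We return to $b=-\nabla L_a$ and to the matrix (7). To enforce second order conditions, SOLA replaces $d_S$ by $\hat d_S=d_S+d_N$. The only properties of $d_N$ that we need are

$$\nabla L_a'd_N\le0,\qquad\hat d_S'Q\hat d_S\le0 .$$

They follow from Condition 1 of [7], and they also hold for $d_N=0$. Let $d$ be whichever of $d_P$ and $\hat d_S$ has the smaller model value.

The first result replaces the quantity $\|\nabla L_a\|^2/\|Q\|$ of [7, Proposition 3.3] by the first order decrease of the saddle-free Newton step.

**Proposition 6.1** *Let $Q$ be nonsingular with $W>0$, and let $\sigma=1/\|Q^{-1}\|$. Then*

$$q(d)\le-\tfrac13\,\varphi_k(\sigma/W)\;\nabla L_a'|Q|^{-1}\nabla L_a .$$

*If $r^k=0$, the factor $\varphi_k$ can be omitted. If $d_N=0$, the constant $1/3$ can be replaced by $3/8$.*

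**Proof.** The properties of $d_N$ give $q(\hat d_S)\le-b'd_S$. Together with (12), this yields, for any symmetric $Q$,

$$3q(d)\le2q(d_P)+q(\hat d_S)\le-b'(d_P+d_S). \tag{24}$$

If $d_N=0$, then $\frac83q(d)\le2q(d_P)+\frac23q(d_S)=-b'(d_P+d_S)$. The assertions follow from Propositions 3.3 and 4.3. $\triangleleft$

Example 1 shows that, for general symmetric matrices and $r^k=0$, the constant $3/8$ is best possible.

By (7), both $\|Q\|$ and $W$ generally grow like $1/\epsilon$. In contrast, $\|Q_0\|$ is bounded uniformly in $\epsilon\in(0,\epsilon^0]$ when $(x,\lambda)$ ranges over a bounded set. For positive definite penalty Hessians, Luenberger [18] observed that CG removes the effect of the large eigenvalues in a number of steps determined by the number of constraints. The next result is an analogue that requires no definiteness.

**Proposition 6.2** *Let $K>0$ satisfy $\|Q_0\|\le K$, and suppose that $k=3|A|+\nu$ with $\nu\ge1$. Then, for every $\tau>0$,*

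$$q(d)\le-\tfrac13\,\varphi_\nu\Big(\frac{\tau}{4K}\Big)\;\nabla L_a'(|Q|+\tau I)^{-1}\nabla L_a. \tag{25}$$

*Moreover, if $Z$ is the orthogonal projector on the null space of $C_A'$, then*

$$q(d)\le-\frac{5}{54}\,\frac{\|Z\nabla L_a\|^2}{K}. \tag{26}$$

**Proof.** If $r^k=0$, then (25) follows from (24) and Proposition 3.3. Suppose that $r^k\ne0$. We claim that at most $3|A|$ indices $i<k$ satisfy $\beta_i>K$.

If not, we can choose $|A|+1$ such indices, any two of which differ by at least three. By (9), the corresponding planes $\operatorname{span}\{v^i,v^{i+1}\}$ are mutually orthogonal and mutually conjugate. The two eigenvalues of the compression of $Q$ to each plane differ by at least $2\beta_i>2K$. The smaller one is at least $\lambda_m(Q_0)\ge-K$, so the larger one exceeds $K$.

The eigenvectors for these larger eigenvalues span a subspace of dimension $|A|+1$ on which $w'Qw>K\|w\|^2$ for $w\ne0$. This subspace contains a nonzero $w$ with $C_A'w=0$. For that vector, $w'Qw=w'Q_0w\le K\|w\|^2$, a contradiction.

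Now apply Proposition 4.2 to the third pair in (11). We have $\sigma\ge\tau$ and $2^{-n_i/2}\ge1/2$, and at least $\nu$ indices satisfy $\beta_i\le K$. Therefore $\Theta\ge\nu\operatorname{arccosh}(1+\tau/(2K))$, and (25) follows from (24).

To prove (26), take $\tau=K$ and $w=Zb$. Since $Qw=Q_0w$, we have $w'|Q|w\le\|w\|\,\|Qw\|\le K\|w\|^2$. By the Cauchy–Schwarz inequality,

$$\|w\|^4=(b'w)^2\le2K\|w\|^2\;b'(|Q|+KI)^{-1}b .$$

Finally, $\varphi_\nu(1/4)\ge\varphi_1(1/4)=5/9$, so (25) gives (26). $\triangleleft$

## 7 Conclusions

Sorting the CG directions by the sign of their curvature gives, when the iteration is completed, at least the model decrease of the spectral directions. Under truncation, the relative loss obeys the classical Chebyshev bound, separately for each sign. Both facts follow from the sign property of Proposition 3.1, and they fail for general conjugate bases. Since Sections 3–5 hold for arbitrary symmetric matrices, they also apply to the directions used in the unconstrained methods of [10, 14].

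The results assume exact arithmetic and nonzero pivots, and they concern the model at one outer iteration. They do not bound the number of outer iterations. Nor do they remove the need for $d_N$: if $\Pi_-b=0$, both $d_S$ and $e_S$ vanish, whatever the negative eigenvalues of $Q$.
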